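# Short lists of solutions with guaranteed bounds for perturbed combinatorial optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider the problem of finding a feasible subset of minimum weight in an $n$-element set, with nonnegative weights and a positive optimal value. Libura (2000) expressed the worst relative error of an optimal solution, under perturbations of the weights in a set $X$, as a maximum over all feasible solutions. He bounded it by means of the $k$ best solutions. The resulting bounds for the accuracy and stability radii can be wrong by an arbitrarily large factor even for $k=2^{n-2}$.

We prove that, for every fixed $\eta>0$, one list of $n+O(\sqrt n)$ solutions gives guaranteed bounds for all sets $X$ and all levels of error. The error computed from the list is a lower bound. It becomes an upper bound when the perturbation is multiplied by $(1+\eta)\sqrt n+2$, provided the multiplied perturbation stays below the weights. For integer weights with sum $W$, the list is found by solving exactly $n+O(\sqrt n\log\log(nW))$ instances of the original problem. In the worst case the length $n+\Theta(\sqrt n)$ is necessary for this factor, the factor $(1-\eta)\sqrt n$ requires $(2-o(1))n$ solutions, and no list of polynomial length attains a factor $o(\sqrt n)$.

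**Keywords:** combinatorial optimization, sensitivity analysis, accuracy function, stability function, stability radius, $k$-best solutions.

## 1. Introduction

Let $E$ be a set of $n$ elements, and let $\mathcal F\subseteq 2^E$ be a nonempty family of *feasible solutions*. For $c\in\mathbf R^E$, $S\subseteq E$ and $\mathcal L\subseteq\mathcal F$ write
$$c(S)=\sum_{e\in S}c(e),\qquad m(c,\mathcal L)=\min_{F\in\mathcal L}c(F).$$
We study the problem
$$\min_{F\in\mathcal F}c(F).\tag{1}$$
Throughout, the original weights $c^o$ are nonnegative and $m^o=m(c^o,\mathcal F)>0$. A solution $F^o$ is given. Except in Theorem 2, it is optimal for $c^o$. A *solver call* means finding an exact optimal solution of (1) for one vector $c$.

When the weights become $c$, the relative error of $F^o$ is $c(F^o)/m(c,\mathcal F)-1$. The *accuracy function* $a(X,\delta)$ is the largest such error when the weights in $X\subseteq E$ change by at most the fraction $\delta$. The *stability function* $s(X,\varrho)$ is its analogue for absolute changes of at most $\varrho$. The points at which these functions cease to be zero are the *accuracy radius* and the *stability radius*.

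Theorem 1 of Libura (2000), which extends Libura (1999), writes both functions as maxima over $\mathcal F$. Theorems 3–6 of that paper bound the functions and the radii using only the $k$ best solutions (see also Libura et al., 1998). These solutions are computed once and then serve every $X$ and every size of perturbation. However, the bounds come with no guarantee of quality. This raises the following question:

*Which solutions, and how many, should be stored in order to bound the error of $F^o$ for all sets $X$ with a guarantee?*

Our main result, Theorem 1, gives a list $\mathcal L$ whose accuracy function $a_{\mathcal L}$ satisfies
$$a_{\mathcal L}(X,\delta)\le a(X,\delta)\le a_{\mathcal L}(X,\gamma\delta)\qquad\text{for all }X\subseteq E,\ 0\le\delta<1/\gamma .\tag{2}$$
The same list gives corresponding bounds for the stability function and determines all radii within the factor $\gamma$. For fixed $\eta>0$ and $\gamma=(1+\eta)\sqrt n+2$, it has $n+O(\sqrt n)$ members. We prove that the order of the second term in this length is best possible, and so is the leading constant $1$ in $\gamma$ for lists of this length. Longer lists give smaller factors. For $4\le\gamma\le\sqrt n$ we determine the logarithm of the worst-case length up to a factor $O(\log\gamma)$.

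Other work in sensitivity analysis addresses different questions. For a set $X$ fixed in advance, Chakravarti and Wagelmans (1998) compute radii of optimal and approximate solutions in polynomial time when the underlying problem is polynomially solvable. Averbakh (2005) studies relative regret for given intervals. In these approaches a new set of uncertain weights requires a new optimization. Libura and Nikulin (2006) extend the two functions to several criteria, Jäger and Panasenko (2026) compute set tolerances, and Friedlander (2026) estimates the stability radius for random weights.

The closest quantitative results come from convex geometry and from the approximation of set functions.

- For one prescribed level of error $\varepsilon>0$, Lemma 3.1 of Barvinok (2014) can be applied to the normalized inequalities (4) below. It gives $4n$ solutions and the factor $3\sqrt n$. His Corollary 1.3 gives a factor of order $\sqrt{n/t}$ with about $n^t$ points. The selected points depend on $\varepsilon$, and they come from an ellipsoid of minimum volume rather than from solver calls.
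- Goemans et al. (2009), Badanidiyuru et al. (2012), and Cohavi and Dobzinski (2017) approximate submodular or subadditive set functions within $\sqrt n$ times logarithmic factors. The reciprocal of a positive radius is a subadditive function of $X$. We take from Cohavi and Dobzinski the idea of combining singletons with a few large sets chosen greedily.
- Our lower bounds use the classical set systems of Kautz and Singleton (1964) and Erdős et al. (1985). Eisenbrand et al. (2026, Remark 5.5) use a finite-field construction to prove the analogous $\Omega(\sqrt n)$ bound for symmetric convex bodies.

Thus the order $\sqrt n$ is familiar for a single level of error. The contributions here are one list for all levels, the sharp leading constant and length, and a construction that only solves (1) with nonnegative weights.

Section 2 defines the guarantee and shows that the $k$ best solutions do not provide it. Section 3 contains the construction, and Section 4 the lower bounds.

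## 2. Accuracy and stability functions of a list

A *list* is a family $\mathcal L\subseteq\mathcal F$ containing $F^o$. A vector $d$ is *admissible* if $0\le d\le\delta c^o$ for some $\delta<1$. For such a vector put
$$b_{\mathcal L}(d)=\max\left\{\frac{c(F^o)}{m(c,\mathcal L)}-1:\ |c(e)-c^o(e)|\le d(e),\ e\in E\right\}.\tag{3}$$
Let $\otimes$ denote the symmetric difference of sets. The next lemma is Theorem 1 of Libura (2000), written for a general vector $d$. We include the proof because we need the criterion (4).

**Lemma 1** *For admissible $d$ and $\varepsilon\ge0$, we have $b_{\mathcal L}(d)\le\varepsilon$ if and only if every $F\in\mathcal L$ satisfies*
$$d(F\otimes F^o)+\varepsilon d(F)\le g_\varepsilon(F),\qquad\text{where }g_\varepsilon(F)=(1+\varepsilon)c^o(F)-c^o(F^o).\tag{4}$$
*Consequently,*
$$b_{\mathcal L}(d)=\max_{F\in\mathcal L}\frac{c^o(F^o)-c^o(F)+d(F\otimes F^o)}{c^o(F)-d(F)}.\tag{5}$$

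**Proof.** The inequality $b_{\mathcal L}(d)\le\varepsilon$ says that $c(F^o)-(1+\varepsilon)c(F)\le0$ for all $F\in\mathcal L$ and all $c$ in (3). The coefficients of this linear form are $1$ on $F^o\setminus F$, $-\varepsilon$ on $F^o\cap F$, and $-(1+\varepsilon)$ on $F\setminus F^o$. Its maximum is therefore $d(F\otimes F^o)+\varepsilon d(F)-g_\varepsilon(F)$, which gives (4). Both sides of (5) are nonnegative, and by (4) they have the same upper bounds $\varepsilon\ge0$. ■

For nonempty $X\subseteq E$, let $\mathbf 1_X$ be its incidence vector, and let $c^o_X$ agree with $c^o$ on $X$ and vanish elsewhere. Put $\varrho(X)=\min_{e\in X}c^o(e)$; whenever stability is discussed, we assume $\varrho(X)>0$. Define
$$a_{\mathcal L}(X,\delta)=b_{\mathcal L}(\delta c^o_X)\quad(0\le\delta<1),\qquad s_{\mathcal L}(X,\varrho)=b_{\mathcal L}(\varrho\mathbf 1_X)\quad(0\le\varrho<\varrho(X)).$$
The radii $r^a_{\mathcal L}(X)$ and $r^s_{\mathcal L}(X)$ are the suprema of the arguments at which these nondecreasing functions vanish. By (5), all these quantities can be evaluated by one pass through the list. We omit the subscript when $\mathcal L=\mathcal F$.

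We say that $\mathcal L$ has *stretch* $\gamma\ge1$ if
$$b(d/\gamma)\le b_{\mathcal L}(d)\qquad\text{for every admissible }d.\tag{6}$$
Since $b_{\mathcal L}\le b$, such a list satisfies, for every nonempty $X$,
$$a_{\mathcal L}(X,\delta)\le a(X,\delta)\le a_{\mathcal L}(X,\gamma\delta)\qquad(0\le\delta<1/\gamma),\tag{7}$$
$$s_{\mathcal L}(X,\varrho)\le s(X,\varrho)\le s_{\mathcal L}(X,\gamma\varrho)\qquad(0\le\varrho<\varrho(X)/\gamma),\tag{8}$$
and hence
$$r^a_{\mathcal L}(X)/\gamma\le r^a(X)\le r^a_{\mathcal L}(X),\qquad r^s_{\mathcal L}(X)/\gamma\le r^s(X)\le r^s_{\mathcal L}(X).\tag{9}$$

### Example

Let $n\ge3$, $E=\{e_1,e_2\}\cup Z$ with $|Z|=n-2$, and $0<r<1$. Give $e_1$ the weight $1$, $e_2$ the weight $1+r$, and each element of $Z$ the weight $r^2/n$. The feasible solutions are $\{e_2\}$ and all sets $\{e_1\}\cup Z'$ with $Z'\subseteq Z$. For $F^o=\{e_1\}$ and $X=\{e_2\}$ we have
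$$r^a(X)=\frac r{1+r},\qquad r^s(X)=r.$$

If $k\le2^{n-2}$, the $k$ best solutions do not include $\{e_2\}$. Both functions of this list vanish identically for this $X$, so the list has no finite stretch. Moreover, the weights of its members differ by less than $r^2$. Theorems 5 and 6 of Libura (2000) therefore give, for either radius, a lower bound below $r^2$ and an upper bound of at least $1$. As $r\to0$, both bounds are wrong by an unbounded factor.

## 3. Guaranteed envelopes and bounds for the radii

Fix an integer $t$ and numbers $\eta,\gamma$ such that
$$1\le t\le n,\qquad 0<\eta\le1,\qquad \gamma\ge(1+\eta)\sqrt{n/t}+2.\tag{10}$$
Put
$$h=\lceil4/\eta\rceil,\qquad\beta=1+1/h,\qquad M=(\gamma-2)/\beta^2 .$$
We have $\beta^3\le(1+\eta/4)^3\le1+\eta$, $\beta\le5/4$ and $\gamma>3$. It follows that
$$tM^2\ge\beta n,\qquad M\ge\gamma/5.\tag{11}$$
The length of the list will be bounded by the sum of
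$$N=\sum_{i=0}^t\binom ni\qquad\text{and}\qquad N'=5(h+1)^2(1+\ln h)\,\frac n{t\gamma}.$$

The construction depends on a set $R\subseteq E$ and a vector $v\ge c^o$. For the main theorem we take $R=F^o$ and $v=c^o$. Write $W=v(E)$ and $\Delta(F)=c^o(F)-m^o$. For $S\subseteq E$ define
$$f(S)=\min_{G\in\mathcal F}\bigl\{\Delta(G)+v\bigl(S\setminus(G\otimes R)\bigr)\bigr\}.\tag{12}$$
A solution attaining this minimum is a *witness* of $S$. The function $f$ is nondecreasing with respect to inclusion, and
$$0\le f(S)\le W,\qquad f(F\otimes R)\le\Delta(F)\quad(F\in\mathcal F).\tag{13}$$

**Lemma 2** *Each of the following tasks takes one solver call, with weights between $c^o-v$ and $c^o+v$:*

*(i) finding a witness of a given set $T$;*

*(ii) for given $y\in\mathbf R^E_+$ and $\theta>0$, finding a set $S$ that maximizes $y(S)-\theta f(S)$, together with its witness.*

**Proof.** For $0\le z\le v$, let $c=c^o+z$ on $R$ and $c=c^o-z$ outside $R$. Then
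$$c(G)=c^o(G)+z(R)-z(G\otimes R).$$
Hence one call minimizes $\Delta(G)-z(G\otimes R)$. For (i), take $z=v$ on $T$ and $z=0$ elsewhere.

For (ii), we maximize
$$y(S)/\theta-v\bigl(S\setminus(G\otimes R)\bigr)-\Delta(G)$$
jointly over $S$ and $G$. For fixed $G$, a best choice is $S=(G\otimes R)\cup\{e:y(e)>\theta v(e)\}$. With $z(e)=\min\{y(e)/\theta,v(e)\}$, its value is
$$\sum_{e\in E}\max\{0,\,y(e)/\theta-v(e)\}+z(G\otimes R)-\Delta(G).$$
The sum does not depend on $G$, so one call gives an optimal pair $(S,G)$. In an optimal pair, $G$ is a witness of $S$. ■

The next lemma uses bisection on a Lagrange multiplier to find a set that is both large and cheap.

**Lemma 3** *Let $y\in[0,1]^E$, $0<\lambda<y(E)$ and $0<\sigma<1$. There is a set $S$ such that $y(S)\ge\sigma\lambda$ and*
$$(1-\sigma)\lambda f(S)\le\beta\,\bigl(y(S)-\sigma\lambda\bigr)f(A)\qquad\text{whenever }y(A)>\lambda.\tag{14}$$
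*If $c^o$ and $v$ are integer, $\lambda\ge1/h$ and $1-\sigma\ge1/(h+1)$, then $S$ and its witness can be found with $O(\log(h\log(hnW)))$ calls of the kind described in Lemma 2.*

**Proof.** For integers $i\ge0$ let
$$\theta_i=\beta^i(1-\sigma)\lambda/W,\qquad V_i=\max_{S\subseteq E}\{y(S)-\theta_if(S)\}.$$
Call $i$ *good* if $V_i\ge\sigma\lambda$. The index $0$ is good, since $V_0\ge y(E)-(1-\sigma)\lambda$ by (13). Let $\omega>0$ be a lower bound for the positive values of $f$, and let $I$ be the least positive integer with $\theta_I\omega\ge n$.

Suppose that $I$ is good, and let $S$ attain $V_I$. Then $f(S)=0$, because otherwise $V_I\le n-\theta_I\omega\le0$. So $y(S)\ge\sigma\lambda$, and (14) holds.

If $I$ is not good, bisection finds a good index $i<I$ such that $i+1$ is not good. Let $S$ attain $V_i$. Then
$$0\le\theta_if(S)\le y(S)-\sigma\lambda.$$
If $y(A)>\lambda$, then $\lambda-\beta\theta_if(A)<V_{i+1}<\sigma\lambda$, that is, $(1-\sigma)\lambda<\beta\theta_if(A)$. Multiplying by $f(S)$ and using the last display gives (14).

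At most $2+\lceil\log_2I\rceil$ calls are used. Under the additional assumptions we may take $\omega=1$. Since $\beta^h\ge2$, we then have $I\le\lceil h\log_2(h(h+1)nW)\rceil$. ■

**Construction.** First, record every nonempty set $T\subseteq E$ with $|T|\le t$. Then, for each $j=1,\dots,h$, perform the following *run* with $\sigma=j/(h+1)$. Start from $y_0=\mathbf 1_E$ and $\mu_0=M$. For $i=0,1,\dots$:

1. Choose $\lambda_i$ with $t\mu_i\le\lambda_i\le\beta t\mu_i$. If $y_i(E)\le\lambda_i$, end the run.
2. Apply Lemma 3 to $y_i,\lambda_i,\sigma$, and record the resulting set $S_i$.
3. Put $y_{i+1}(e)=\max\{0,y_i(e)-1/h\}$ for $e\in S_i$, and $y_{i+1}(e)=y_i(e)$ for other $e$. Define $\mu_{i+1}\ge0$ by
$$\mu_{i+1}^2=\mu_i^2-\frac{2y_i(S_i)}{ht}.$$

Let $\mathcal L_R$ consist of one witness of each recorded set. The freedom in Step 1 allows $\lambda_i$ to be rational, so that rational data lead to solver calls with rational weights.

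**Lemma 4** *The construction is well defined, and all runs together record at most $N'$ sets. Whenever Step 2 is reached, $\lambda_i\ge1/h$. Moreover, if $0\le u\le v$ and $\tau\ge0$ satisfy*
$$u(G\otimes R)\le\Delta(G)+\tau\qquad\text{for all }G\in\mathcal L_R,\tag{15}$$
*then*
$$u(F\otimes R)\le(\gamma-1)\bigl(\Delta(F)+\tau\bigr)\qquad\text{for all }F\in\mathcal F.\tag{16}$$

**Proof.** Consider one run. All coordinates of $y_i$ are multiples of $1/h$. Put
$$\Phi_i=\sum_{e\in E}y_i(e)\bigl(y_i(e)+1/h\bigr).$$
Then $\Phi_0=\beta n$ and $\Phi_i-\Phi_{i+1}=2y_i(S_i)/h$. Hence, by (11),
$$t\mu_i^2-\Phi_i=tM^2-\beta n\ge0\tag{17}$$
throughout the run, and each $\mu_i$ is well defined. If Step 2 is reached, then $y_i\ne0$, so $\lambda_i\ge t\mu_i\ge\sqrt{t\Phi_i}\ge1/h$. In particular, Lemma 3 applies.

In each step we have
$$\mu_i-\mu_{i+1}\ge\frac{\mu_i^2-\mu_{i+1}^2}{2\mu_i}=\frac{y_i(S_i)}{ht\mu_i}\ge\frac{y_i(S_i)}{h\lambda_i}\ge\frac\sigma h.\tag{18}$$
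On the other hand, (17) gives
$$M-\mu_i\le\frac{M^2-\mu_i^2}{M}\le\frac{\beta n}{tM}.$$
So run $j$ records at most $h\beta n/(\sigma tM)=(h+1)^2n/(jtM)$ sets. Summing over $j$ and using $M\ge\gamma/5$ gives the bound $N'$.

Now assume (15). If $S$ is a recorded set and $G\in\mathcal L_R$ is its witness, then
$$u(S)\le u(G\otimes R)+v\bigl(S\setminus(G\otimes R)\bigr)\le f(S)+\tau.\tag{19}$$
Fix a nonempty $A\subseteq E$ and put $Q=f(A)+\tau$. We shall show that $u(A)\le(\gamma-1)Q$. For $A=F\otimes R$ this gives (16) by (13); if $F\otimes R$ is empty, (16) is trivial.

Choose $j\in\{1,\dots,h\}$ with $(j-1)Q/h\le\tau\le jQ/h$. For $\sigma=j/(h+1)$ this means that
$$\tau\le\beta\sigma Q,\qquad f(A)\le\beta(1-\sigma)Q.\tag{20}$$
In run $j$, let $\ell$ be the first index with $y_\ell(A)\le\lambda_\ell$. It exists by the stopping rule. For $i<\ell$, inequalities (14) and (20) give
$$f(S_i)\le\beta^2\left(\frac{y_i(S_i)}{\lambda_i}-\sigma\right)Q.$$
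Adding $\tau\le\beta^2\sigma Q$ and using (19) and (18), we obtain
$$u(S_i)\le\beta^2\,\frac{y_i(S_i)}{\lambda_i}\,Q\le h\beta^2(\mu_i-\mu_{i+1})Q.\tag{21}$$

By Step 3, every element $e$ satisfies
$$1\le y_\ell(e)+\frac1h\,\bigl|\{i<\ell:e\in S_i\}\bigr|.$$
Multiply by $u(e)$, sum over $A$, and apply (21). This yields
$$u(A)\le\sum_{e\in A}y_\ell(e)u(e)+\beta^2(M-\mu_\ell)Q.\tag{22}$$

Let $T$ consist of $\min\{t,|A|\}$ elements of $A$ with the largest values of $u$, and let $\nu=\max\{1,y_\ell(A)/t\}$. The numbers $y_\ell(e)/\nu$, $e\in A$, lie in $[0,1]$ and have sum at most $t$. Since $T$ is recorded and $f(T)\le f(A)$, it follows from (19) that
$$\sum_{e\in A}y_\ell(e)u(e)\le\nu\,u(T)\le\nu Q.$$
Finally, $y_\ell(A)\le\lambda_\ell\le\beta t\mu_\ell$, so $\nu\le1+\beta^2\mu_\ell$. Substituting in (22), we get
$$u(A)\le(1+\beta^2M)Q=(\gamma-1)Q.$$
■

The family $\mathcal L_R$ does not depend on $\tau$. This is what allows one list to serve all levels of error.

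**Theorem 1** *Let $F^o$ be optimal, and let $t,\eta,\gamma$ satisfy (10). There is a list with stretch $\gamma$ and with at most*
$$N+N'=\sum_{i=0}^t\binom ni+O\!\left(\frac{\log(2/\eta)}{\eta^2}\cdot\frac n{t\gamma}\right)$$
*members. If $c^o$ is integer and $W=c^o(E)$, the list can be found with*
$$N+O\bigl(N'\log(h\log(hnW))\bigr)$$
*solver calls, all with weights between $0$ and $2c^o$.*

**Proof.** Take $R=F^o$, $v=c^o$ and $\mathcal L=\mathcal L_R\cup\{F^o\}$. The statements on the length and the solver calls follow from Lemmas 2–4.

Let $d$ be admissible and $\varepsilon=b_{\mathcal L}(d)$. Put
$$u=\frac d{1+\varepsilon},\qquad\tau=\frac{\varepsilon m^o}{1+\varepsilon}.$$
Then $0\le u\le v$ and $g_\varepsilon(F)=(1+\varepsilon)(\Delta(F)+\tau)$. By Lemma 1, inequality (4) holds on $\mathcal L$, and so (15) holds. Lemma 4 now gives
$$d(F\otimes F^o)\le(\gamma-1)g_\varepsilon(F)\qquad\text{for all }F\in\mathcal F.$$
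Since $F^o$ is optimal, we also have $\varepsilon d(F)\le\varepsilon c^o(F)\le g_\varepsilon(F)$. Adding the two inequalities shows that $d/\gamma$ satisfies (4) on all of $\mathcal F$. Hence $b(d/\gamma)\le\varepsilon$. ■

For $t=1$ we obtain the following bounds.

**Corollary 1** *Fix $\eta\in(0,1]$ and let $\gamma=(1+\eta)\sqrt n+2$. For an optimal solution $F^o$ there is a list of $n+O(\sqrt n)$ solutions satisfying (7), (8) and (9) for all nonempty $X\subseteq E$. For integer weights with sum $W$, it can be found with $n+O(\sqrt n\log\log(nW))$ solver calls with nonnegative weights.*

The same list has a better guarantee for small sets $X$. Suppose that $d$ vanishes outside $X$ and that $|(F\otimes F^o)\cap X|\le p$ for all $F\in\mathcal F$. For $A=(F\otimes F^o)\cap X$ and $T$ as in the proof of Lemma 4, we have $u(A)\le\max\{1,p/t\}\,u(T)$. So for this $X$ the number $\gamma$ in (7)–(9) may be replaced by $1+\max\{1,p/t\}$.

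Adding solutions to a list preserves its stretch. One may therefore add the $k$ best solutions and use the smaller of our upper envelope and that of Libura (2000). The resulting bounds are never weaker than his, and they carry the guarantee (7)–(9).

### Example (continued)

The only witness of the set $\{e_2\}$ is the solution $\{e_2\}$: it has value $r$ in (12), while every other solution has value at least $1+r$. So the first stage of the construction already finds it. For $X=\{e_2\}$, the lower envelopes in (7) and (8) are then exact.

With a list twice as long, $F^o$ need not be optimal. The range of the upper envelope can also be extended.

**Theorem 2** *Let $F^o$ be any feasible solution, let $v\ge c^o$, and assume (10). There is a list $\mathcal L$ with at most $2(N+N')$ members such that*
$$b(d)\le\max_{F\in\mathcal L}\frac{c^o(F^o)-c^o(F)+\gamma d(F\otimes F^o)}{c^o(F)-\gamma d(F)}\tag{23}$$
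*for every admissible $d$ for which $\gamma d\le v$ and all denominators in (23) are positive.*

**Proof.** The proofs of Lemmas 1–4 do not use the optimality of $F^o$. Let $F^*$ be optimal for $c^o$, and take
$$\mathcal L=\{F^o,F^*\}\cup\mathcal L_{F^o}\cup\mathcal L_\emptyset.$$
Let $\varepsilon\ge0$ be the right side of (23), and put $D=\gamma d$. Then $D$ satisfies (4) on $\mathcal L$.

Choose $R=F^o$ if $\varepsilon\le1$, and $R=\emptyset$ otherwise. Let $u=D$ outside $F^o$ and $u=\frac{|1-\varepsilon|}{1+\varepsilon}D$ on $F^o$, so that $0\le u\le v$. Put $\kappa=\min\{1,\varepsilon\}D(F^o)$. Comparing coefficients on $F^o\setminus F$, $F^o\cap F$ and $F\setminus F^o$ gives
$$D(F\otimes F^o)+\varepsilon D(F)=\kappa+(1+\varepsilon)\,u(F\otimes R).$$
With $\tau=m^o-(c^o(F^o)+\kappa)/(1+\varepsilon)$ we also have
$$g_\varepsilon(F)=\kappa+(1+\varepsilon)\bigl(\Delta(F)+\tau\bigr).$$
Thus $u(G\otimes R)\le\Delta(G)+\tau$ for all $G\in\mathcal L$. Taking $G=F^*$ shows that $\tau\ge0$. By Lemma 4, every $F\in\mathcal F$ satisfies
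$$D(F\otimes F^o)+\varepsilon D(F)\le\kappa+(\gamma-1)(1+\varepsilon)\bigl(\Delta(F)+\tau\bigr)\le\gamma g_\varepsilon(F).$$
Dividing by $\gamma$ and applying Lemma 1 proves (23). ■

For $v=c^o$ this list has stretch $\gamma$. For $v=\lceil\gamma\rceil c^o$ the condition $\gamma d\le v$ holds automatically, so (23) applies also beyond $\delta=1/\gamma$ while its denominators remain positive. With this second choice, the solver must accept weights of either sign.

## 4. Lower bounds for the length of a list

For $n\ge4$ and $\gamma\ge1$, let $K(n,\gamma)$ be the least integer such that every instance on $n$ elements, with any optimal $F^o$, has a list of at most this length with stretch $\gamma$. The lower bounds below remain valid if the list has to satisfy only (7), or only (8).

In each instance that we construct, there is a set $U$ of elements of weight $1$ that is disjoint from $F^o$. For $X\subseteq U$ the accuracy and stability functions coincide. For $d=\delta\mathbf 1_X$, the term of $F$ in (5) equals $z/(m^o-z)$, where $z=\delta|F\cap X|-\Delta(F)<m^o$. This term increases with $z$. So each of (7) and (8) implies
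$$\max_{F\in\mathcal F}\{\delta|F\cap X|-\Delta(F)\}\le\max_{F\in\mathcal L}\{\gamma\delta|F\cap X|-\Delta(F)\}\tag{24}$$
for all nonempty $X\subseteq U$ and $0\le\delta<1/\gamma$.

**Lemma 5** *Let $\mathcal B$ be a family of $\ell$-element subsets of an $(n-2)$-element set $U$. Suppose that any two of them share at most $p$ elements, where $p\ge1$ and $\ell>\gamma p$. Then $K(n,\gamma)\ge n-1+|\mathcal B|$.*

**Proof.** Put $\theta=(\ell/\gamma-p)/4$, so that $0<\theta<\ell/4$. Let $E=U\cup\{e_0,e_1\}$. Give the elements of $U$ the weight $1$, and put
$$c^o(e_0)=\ell-\theta,\qquad c^o(e_1)=\ell-\theta-1.$$
These weights are positive because $\ell\ge2$. The feasible solutions are $F^o=\{e_0\}$, the pairs $\{e,e_1\}$ with $e\in U$, and the members of $\mathcal B$. We have $\Delta=\theta$ on $\mathcal B$, and $\Delta=0$ on the other solutions.

Suppose that a list omits $B\in\mathcal B$. Take $X=B$ and $\delta=1/(2\gamma)$. The left side of (24) is at least $\ell/(2\gamma)-\theta=p/2+\theta$, while the right side is at most $p/2$.

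Suppose that it omits $\{e,e_1\}$. Take $X=\{e\}$ and $\delta=\min\{\theta,1/2\}/\gamma$. The left side of (24) is positive, while the right side is zero.

Thus (24) forces $\mathcal L=\mathcal F$. ■

**Theorem 3** *Let $n\ge4$ and $\gamma\ge1$, and let $q$ be a prime power. Then:*

*(i) $K(n,\gamma)\ge n-1+\lfloor(n-2)/(\lfloor\gamma\rfloor+1)\rfloor$.*

*(ii) If $n\ge q^2+q+3$ and $\gamma<q+1$, then $K(n,\gamma)\ge n+q^2+q$.*

*(iii) If $n\ge q^2+2$ and $p$ is an integer with $1\le p<q/\gamma$, then $K(n,\gamma)\ge q^{p+1}$.*

*(iv) $\log_2K(n,\gamma)\ge n/(12\gamma^2)-1$. This bound holds already for the problem of choosing one element from each of $\lfloor n/2\rfloor$ disjoint pairs.*

**Proof.** The first three parts follow from Lemma 5. For (i), use disjoint sets of size $\lfloor\gamma\rfloor+1$, with $p=1$. For (ii), use the $q^2+q+1$ lines of the projective plane of order $q$, with $\ell=q+1$ and $p=1$. For (iii), use the graphs in $\mathbf F_q^2$ of the $q^{p+1}$ polynomials of degree at most $p$. Each graph has $q$ points, and two of them share at most $p$ points.

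For (iv), put $\theta=1/(4\gamma)$ and give the elements of each pair the weights $1-\theta$ and $1$. If $n$ is odd, the remaining element belongs to no solution. Let $F^o$ consist of the lighter elements and $U$ of the heavier ones. Then $\Delta(F)=\theta|F\cap U|$.

Let $\ell=\lfloor|U|/(3\gamma)\rfloor$. We claim that every list satisfying (24) has at least $2^{\ell/(2\gamma)}$ members. This is trivial for $\ell=0$. Otherwise, let $X\subseteq U$ have $\ell$ elements and take $\delta=2\theta$. The solution with $F\cap U=X$ shows that the left side of (24) is at least $\theta\ell$. Hence some $F\in\mathcal L$ satisfies
$$|F\cap X|\ge\frac{\ell+|F\cap U|}{2\gamma}.\tag{25}$$
Now choose $X$ uniformly among the $\ell$-element subsets of $U$. For fixed $F$,
$$\mathbb E\,2^{|F\cap X|}=\sum_{T\subseteq F\cap U}\Pr(T\subseteq X)\le\left(1+\frac\ell{|U|}\right)^{|F\cap U|}\le2^{|F\cap U|/(2\gamma)},$$
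where the last inequality uses $1/3\le(\ln2)/2$. By Markov's inequality, (25) has probability at most $2^{-\ell/(2\gamma)}$. The claim follows by the union bound. Finally, $\ell\ge(n-1)/(6\gamma)-1$, so $\ell/(2\gamma)\ge n/(12\gamma^2)-1$. ■

The problem in (iv) is both the shortest path problem and the minimum spanning tree problem on a path with doubled edges. Thus long lists are needed for small stretch even when (1) is easy.

**Corollary 2** *Fix $\eta\in(0,1)$.*

*(a) If $(1+\eta)\sqrt n+2\le\gamma\le n/10$, then $K(n,\gamma)=n+\Theta(n/\gamma)$, with constants depending only on $\eta$.*

*(b) If $1\le\gamma\le(1-\eta)\sqrt n$, then $K(n,\gamma)\ge(2-o(1))n$ as $n\to\infty$.*

*(c) For a sequence $\gamma_n\ge1$, the numbers $K(n,\gamma_n)$ are bounded by a polynomial in $n$ if and only if $\gamma_n=\Omega(\sqrt n)$.*

*(d) For $4\le\gamma\le\sqrt n$ and an absolute constant $C$,*
$$\frac n{12\gamma^2}-1\le\log_2K(n,\gamma)\le C\,\frac{n\log\gamma}{\gamma^2}.$$

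**Proof.** The upper bound in (a) is Theorem 1 with $t=1$. In the range of (a) we have $n\ge100$ and $\gamma\ge10$. So Theorem 3(i) gives
$$K(n,\gamma)-n\ge\frac{n-2}{\gamma+1}-2\ge\frac n{2\gamma}.$$

Let $q$ be the largest prime with $q^2+q+3\le n$. By the prime number theorem, $q=(1-o(1))\sqrt n$. Now (b) follows from Theorem 3(ii).

If $\gamma_n/\sqrt n\to0$ along a subsequence, then for every fixed $p$ Theorem 3(iii) applies to all large $n$ in that subsequence. This excludes a polynomial bound. If $\gamma_n=\Omega(\sqrt n)$, then Theorem 1 applies for all large $n$ with $\eta=1$ and a constant $t$. This proves (c).

The lower bound in (d) is Theorem 3(iv). For the upper bound, apply Theorem 1 with $\eta=1$ and $t=\lceil16n/\gamma^2\rceil$. Then $t\le n$, $t\le17n/\gamma^2$ and $2\sqrt{n/t}+2\le\gamma$. Moreover, $N\le(3n/t)^t\le\gamma^{2t}$ and $N'=O(\gamma)$. ■

## 5. Conclusions

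Ranking solutions by weight may give little information about the accuracy and stability functions until exponentially many solutions have been listed. A guarantee is obtained by storing one solution for each element and $O(\sqrt n)$ further solutions. For lists of length $(1+o(1))n$, the best worst-case stretch is $(1+o(1))\sqrt n$. Lists of any fixed polynomial length improve it by at most a constant factor.

The construction, like the ranking of solutions, requires exact optimization, so it does not give a polynomial algorithm for NP-hard problems. Its use lies in answering questions about many sets $X$ with no further solver calls. The factor $\gamma$ is a worst-case bound, and the envelopes may be much closer for particular instances.

We have not closed the gap of order $\log\gamma$ in Corollary 2(d). A gap of the same order occurs in the classical bounds for cover-free families (see Füredi, 1996). By Lemma 5, any smaller upper bound for $K(n,\gamma)$ would also bound the size of uniform set systems with small pairwise intersections.
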